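# Matching Budget Bounds for Sequential Sampling with Nested Aggregation and Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ranking and selection when the alternatives are grouped by nested aggregation functions and it is unknown which level of aggregation describes them well. Measurements are normal with a common known variance, and every level has at least two groups. Given a tolerance for each level, we ask for the smallest budget $N^*$ with which a policy can keep its expected opportunity cost below the aggregation bias plus the tolerance, at all levels and for all means. Suppose the tolerances are at most the noise standard deviation and shrink geometrically toward the coarse levels. We then determine $N^*$ for every hierarchy, up to factors that depend only on the geometric ratio. Its order is the value $\Gamma$ of a convex program with one Kraft inequality per alternative. When $\Gamma$ is large relative to the budget forced by disjoint groups, we obtain the exact constant, $N^*=(2/3+o(1))\Gamma$. The lower bound holds for every policy, including the hierarchical knowledge gradient. If the number of groups at least halves from level to level, matching the minimax accuracy of $G+1$ levels at once costs between order $\log G$ and order $G$ times the budget of one level. Both extremes occur with the same numbers of groups.

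**Keywords:** ranking and selection, hierarchical aggregation, sequential experimental design, adaptation, minimax lower bounds

## 1. Introduction

Consider choosing, from a large finite set $\mathcal X$, an alternative $x$ with a high unknown mean $\theta_x$. We may take $N$ sequential measurements, each with normal noise of variance $\lambda$, before implementing an alternative $x^N$. The opportunity cost of this choice is $OC=\max_x\theta_x-\theta_{x^N}$.

Mes, Powell and Frazier (2011) approach this problem with a family of aggregation functions. At each level $g=0,\dots,G$, an alternative $x$ belongs to a group $\mathcal X^g(x)$, so a single measurement informs one group at every level. Their hierarchical knowledge-gradient (HKG) policy uses the data to weigh the levels against each other. They prove that it is consistent when its bias estimates have a positive floor, and they ask for convergence rates, either for HKG or for other policies that use such hierarchies.

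We determine how strong a worst-case guarantee can be when the groups are nested. Let $B_g(\theta)$ be the aggregation bias of level $g$, defined in Section 3. Given tolerances $\epsilon_0,\dots,\epsilon_G$, we ask for

$$
\mathbb E_\theta[OC]\le\min_{0\le g\le G}\{B_g(\theta)+\epsilon_g\}\qquad\text{for all }\theta\in\mathbb R^{\mathcal X}. \tag{1}
$$

Let $N^*$ be the smallest budget with which some policy achieves (1). We compare it with

$$
\Gamma=\min\Big\{\sum_x\rho_x:\ \rho\ge0,\quad \sum_{g=0}^G\exp\Big(1-\frac{\epsilon_g^2}{\lambda}\sum_{x'\in\mathcal X^g(x)}\rho_{x'}\Big)\le1\ \text{ for all }x\Big\}. \tag{2}
$$

The constraint has the form of Kraft's inequality, with the suitably scaled numbers of measurements in the groups containing $x$ as code lengths.

We make three contributions. They assume that each level has at least two groups, that $\epsilon_0\le\sqrt\lambda$, and that $\epsilon_{g+1}\le\kappa\epsilon_g$ for a fixed $\kappa<1$.

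First, we show that $N^*/\Gamma$ lies between two positive constants that depend only on $\kappa$. They do not depend on the depth or shape of the hierarchy, or on the number of alternatives.

Second, we find the leading constant. Give each group at level $g$ the weight $\lambda/\epsilon_g^2$, and let $A$ be the largest total weight of pairwise disjoint groups. Then $N^*/\Gamma\to2/3$ along every sequence of problems with $\Gamma/A\to\infty$.

Third, we evaluate the price of not knowing the right level when the number of groups at least halves at each step. The budget must always grow by a factor of order at least $\log G$. This order suffices for balanced hierarchies, while some unbalanced ones require order $G$.

Section 2 reviews related work and Section 3 gives the model. Section 4 describes a policy, and Section 5 proves the lower and upper bounds. Section 6 evaluates them on examples, and Section 7 concludes.

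## 2. Literature

HKG builds on the weighted estimates of George et al. (2008). Sampling rates and error bounds for the knowledge gradient with independent beliefs are studied by Ryzhov (2016) and Li and Gao (2022). These analyses do not involve aggregation.

For $K$ unrelated alternatives, the minimax opportunity cost is of order $\sqrt{\lambda K/N}$ (Audibert and Bubeck, 2009; Bubeck et al., 2009; Zhao et al., 2023). If level $g$ has $K_g$ groups, treating the levels separately places $N^*$ between the orders $\max_g\lambda K_g/\epsilon_g^2$ and $\sum_g\lambda K_g/\epsilon_g^2$. These can differ by a factor $G+1$. We close this gap for each hierarchy.

Two lines of work are closest to ours. The first is optimization over hierarchical partitions with unknown smoothness (Bull, 2015; Grill et al., 2015; Bartlett et al., 2019). The second is model selection among nested linear models in pure exploration (Zhu et al., 2022). Both achieve adaptation up to logarithmic factors. They also exploit favorable configurations of the means, which our worst-case criterion does not reward. For (1), the logarithmic factors are the whole question, and we show how they depend on the hierarchy. For cumulative regret, adaptation has a polynomial price (Locatelli and Carpentier, 2018; Hadiji, 2019).

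Several of our tools come from elsewhere. Kraft-type conditions are standard in penalized model selection (Barron et al., 1999). Mixing alternatives over resolution levels is the source of the iterated logarithm in adaptive testing (Spokoiny, 1996), and we control such mixtures by a truncated second moment (see Ingster and Suslina, 2003). The design in our lower bound is an analogue of the equilibrium measure in potential theory on trees (see Lyons, 1992).

Our policy screens before it selects, as in Nelson et al. (2001). It validates one candidate per level, as Bartlett et al. (2019) and Zhu et al. (2022) do with their candidates. Its selection subroutine combines the boundary-crossing analysis of greedy sampling by Li et al. (2023) with the randomized recommendation studied by Bubeck et al. (2009).

## 3. Model

A measurement of $x$ returns $\theta_x$ plus independent $\mathcal N(0,\lambda)$ noise, with $\lambda$ known. A policy with budget $N$ takes at most $N$ measurements and then chooses $x^N$. All its decisions may depend on earlier observations and on its own randomization. Table 1 collects the notation.

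| Variable | Description |
|---|---|
| $\mathcal P^g$, $K_g$ | partition at level $g$ and its number of cells |
| $\mathcal X^g(x)$ | cell of $\mathcal P^g$ containing $x$ |
| $B_g(\theta)$, $\epsilon_g$ | bias and tolerance at level $g$ |
| $w_g$, $w_C$ | weight $\lambda/\epsilon_g^2$ of a cell $C$ at level $g$ |
| $\rho(C)$, $t_C$ | mass of a design in $C$, and $\rho(C)/w_C$ |
| $n(C)$ | number of measurements a policy takes in $C$ |
| $A$ | largest total weight of pairwise disjoint cells |
| $\Gamma$ | value of the program (2) |

*Table 1: Notation.*

### 3.1 Model Specification

A *hierarchy* is a sequence of partitions $\mathcal P^0,\dots,\mathcal P^G$ of $\mathcal X$ in which each partition refines the next and $K_G\ge2$. We call the groups *cells*. A set that appears at two levels counts as two cells. The cells at level 0 need not be single alternatives, so $|\mathcal X|$ may be arbitrarily large relative to the budget.

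The aggregation bias is

$$
B_g(\theta)=\max_x\theta_x-\max_{C\in\mathcal P^g}\min_{x\in C}\theta_x. \tag{3}
$$

It is at most the range of $\theta$ on a level-$g$ cell that contains an optimum. Our lower bound uses the guarantee for level $g$ only when $\theta$ is constant on the cells of that level. The results therefore also hold for any larger measure of bias that vanishes in that case.

We use two conditions on the positive tolerances. For a fixed $\kappa\in(0,1)$,

$$
\epsilon_{g+1}\le\kappa\epsilon_g\quad\text{for }0\le g<G, \tag{4}
$$

$$
\epsilon_0\le\sqrt\lambda. \tag{5}
$$

Condition (5) is needed only for rounding in the upper bound. Corollary 4 removes (4) at the cost of universal constant factors. In the construction and proofs we rescale so that $\lambda=1$.

### 3.2 Designs

A *design* is a vector $\rho\in[0,\infty)^{\mathcal X}$. We write $\rho(C)=\sum_{x\in C}\rho_x$, $|\rho|=\rho(\mathcal X)$ and $t_C=\rho(C)/w_C$. A design is *feasible* if it satisfies the constraints in (2), that is, if $\sum_{C\ni x}e^{1-t_C}\le1$ for every $x$.

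A feasible design has $t_C\ge1$ for all $C$, so $A\le\Gamma$. Lemma 6 provides a design $\alpha$ with $|\alpha|=A$ and $\alpha(C)\ge w_C$ for all $C$. Hence every feasible design satisfies

$$
\sum_Cw_Ce^{1-t_C}\le\sum_x\alpha_x\sum_{C\ni x}e^{1-t_C}\le A. \tag{6}
$$

Also $K_gw_g\le A$, and (4) gives $w_g\le\kappa^{2(G-g)}A$. Therefore

$$
\sum_gw_g\le\sum_gw_g\sqrt{K_g}\le\sum_g\sqrt{w_gA}\le\frac{A}{1-\kappa}. \tag{7}
$$

## 4. Measurement Decision

The policy has an integer parameter $m\ge4$. It first takes screening measurements that serve all levels (Section 4.1). It then examines a shortlist at each level (Section 4.2).

### 4.1 Screening

Let $\rho$ attain $\Gamma$, let $t_C=\rho(C)/w_C$, and put $\rho'=2\rho/m^2+(m^2+1)\alpha$. Order the alternatives so that every cell is an interval. Round the cumulative sums of $\rho'$ down, and let $\nu$ be the integer design with these rounded cumulative sums. Then $|\nu|\le|\rho'|$ and $\nu(C)\ge\rho'(C)-1$. Since $w_C\ge1$ by (4) and (5),

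$$
\nu(C)\ge\Big(\frac{2t_C}{m^2}+m^2\Big)w_C,\qquad |\nu|\le\frac{2\Gamma}{m^2}+(m^2+1)A. \tag{8}
$$

Call a cell *light* if $\nu(C)\le|\nu|/m^2$, and *heavy* otherwise. Each level has at most $m^2$ heavy cells.

The distinct sets that are maximal among the light cells are disjoint. Place them one at a time into $m$ bins, always choosing a bin of smallest current $\nu$-mass. Each bin ends with mass at most $|\nu|(m+1)/m^2$, and each light cell lies within one bin.

Label the bins $1,\dots,m$ by a uniformly random permutation. In the bin with label $i$, measure each alternative $x$ exactly $i^2\nu_x$ times. For a light level-$g$ cell $C$ in that bin, let $\bar y_C$ be the average of the measurements in $C$, and give $C$ the score

$$
S_C=\bar y_C-m\epsilon_g/i.
$$

### 4.2 Selection

Put

$$
b_g=\Big\lceil\sum_{C\in\mathcal P^g}e^{-t_C}+m\sqrt{K_g}\Big\rceil.
$$

For $g=0,\dots,G$ in turn, do the following.

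1. Form a shortlist of level-$g$ cells. It contains all heavy cells, the $2b_g$ light cells with the highest scores (all light cells if there are fewer), and $b_g$ cells drawn independently and uniformly from $\mathcal P^g$.
2. From each shortlisted cell $C$, draw one candidate, choosing $x\in C$ with probability $\nu_x/\nu(C)$. If $g>0$, add the previous winner $z_{g-1}$ to the candidates.
3. Apply the procedure of Lemma 10 to the candidates with $\delta=\epsilon_g/m$, using new measurements. Call its output $z_g$.

The implementation decision is $z_G$.

### 4.3 Remarks

The following intuition is not used in the proofs. A score overestimates its cell with probability at most $e^{-t_C}$, and checking such a false alarm costs order $w_C$ measurements. By (6), the Kraft inequality keeps the total cost of false alarms at order $A$.

The constant comes from the random labels. Detecting a cell that stands $a\epsilon_g$ above the others, with false alarm probability $e^{-t_C}$, takes about $2\rho(C)/a^2$ measurements. The guarantee allows this cell to be missed with probability $1/a$. We can meet this requirement for all $a>1$ by multiplying the design by $2v^2$, with $v$ uniform on $(0,1)$. The mean of $2v^2$ is $2/3$.

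## 5. Convergence Results

We first prove a lower bound for all policies (Theorem 1), and then analyze the policy of Section 4 (Theorem 2). Together they give the main result, Corollary 3. The supporting lemmas are in the appendices.

**Theorem 1** *Assume (4). Suppose a policy with budget $N$ has $\mathbb E_\theta[OC]\le\epsilon_g$ whenever $\theta$ is a positive multiple of the indicator of a level-$g$ cell, for every $g$. Then $N\ge A/128$. Moreover, for every $\eta\in(0,1/20)$ there is a constant $c(\eta,\kappa)$ such that*

$$
N\ge\Big(\frac23-9\eta\Big)\Gamma-c(\eta,\kappa)A.
$$

**Proof** Let $\mathbb P_0$ and $\mathbb E_0$ refer to $\theta=0$. If $\theta=a\epsilon_g\mathbf 1_C$ with $C\in\mathcal P^g$, the hypothesis says that

$$
\mathbb P_\theta(x^N\in C)\ge1-1/a. \tag{9}
$$

Take disjoint cells of total weight $A$. At most one has $\mathbb P_0(x^N\in C)>1/2$, and its weight is at most $w_G\le A/2$. For each of the others, (9) with $a=4$ shows that $\mathbb P_0$ and $\mathbb P_\theta$ are at total variation distance at least $1/4$. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ equals $8\,\mathbb E_0[n(C)]/w_C$, so Pinsker's inequality gives $\mathbb E_0[n(C)]\ge w_C/64$. Summing proves $N\ge A/128$.

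For the second bound, let $k=\lceil\eta^{-2}\rceil$ and $H=4ek$. Choose $T$ large enough for Lemma 8 with these $\kappa,\eta,H$, and so that $e^{1-T}\le1/(4k)$. Let $\rho$ be the feasible design of Lemma 7, and put $q_C=e^{1-t_C}$. Then $|\rho|\ge\Gamma$, and $\sum_{C\ni x}q_C=1$ whenever $\rho_x>0$.

*Step 1: discarding a few cells.* Call a cell *usable* if $t_C\ge T$ and $\mathbb P_0(x^N\in C)\le\eta$. A cell that fails the first condition has $\rho(C)q_C\le Tw_Cq_C$. At most $1/\eta$ cells per level fail the second, and every cell has $\rho(C)q_C=w_Ct_Ce^{1-t_C}\le w_C$. By (6) and (7),

$$
\sum_{C\text{ not usable}}\rho(C)q_C\le c_0A,\qquad c_0=T+\frac1{\eta(1-\kappa)}.
$$

Let $\mathcal X'$ be the set of $x$ for which the usable cells containing $x$ have total $q$-weight at least $1/2$. If $x\notin\mathcal X'$ and $\rho_x>0$, the other cells containing $x$ have total $q$-weight above $1/2$. Hence

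$$
\rho(\mathcal X')\ge|\rho|-2c_0A. \tag{10}
$$

*Step 2: dividing each path into blocks.* Let $s_C$ be the total $q$-weight of the usable cells that contain $C$ and lie at strictly higher levels. Assign $C$ to block $j(C)=1+\lfloor2ks_C\rfloor$. The block index is nondecreasing as we move from a cell to its subcells.

Fix $x\in\mathcal X'$ and $j\le k$. The intervals $[s_C,s_C+q_C)$ of the usable cells containing $x$ are consecutive, cover $[0,1/2)$, and have length at most $1/(4k)$. Those that start in $[(j-1)/(2k),j/(2k))$ therefore have total length at least $1/(4k)$.

Let $I$ be the set of levels of these cells, and write $C_g=\mathcal X^g(x)$. Normalizing their $q$-weights gives probabilities $(p_g)_{g\in I}$ with $p_g\le He^{-t_{C_g}}$.

*Step 3: every block must be measured.* Define

$$
F_j(x)=\max\{n(C)/\rho(C):\ C\ni x,\ j(C)=j\}.
$$

Fix $u\in(0,2(1-\eta))$ and put $a=\sqrt{2(1-\eta)/u}$. Modify the policy so that it aborts instead of taking a measurement that would make $n(C_g)>u\rho(C_g)$ for some $g\in I$. The modified policy always satisfies

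$$
a^2n(C_g)\le2(1-\eta)t_{C_g}w_g\qquad(g\in I).
$$

Let $\mathcal E$ be the event that it aborts, or that it finishes and chooses an alternative in $C_{\max I}$. Couple it with the original policy until it aborts. Since $C_g\subseteq C_{\max I}$, inequality (9) shows that $\mathcal E$ has probability at least $1-1/a$ under $\theta=a\epsilon_g\mathbf 1_{C_g}$, for every $g\in I$. Lemma 8 now gives $\mathbb P_0(\mathcal E)\ge1-1/a-\eta$.

An abort implies $F_j(x)>u$ for the original policy, and $C_{\max I}$ is usable. Thus

$$
\mathbb P_0(F_j(x)>u)\ge1-\sqrt{\frac{u}{2(1-\eta)}}-2\eta.
$$

Integrating over $u$, we obtain

$$
\mathbb E_0[\min(F_j(x),2)]\ge2(1-\eta)\Big(\frac13-2\eta\Big)\ge\frac23-5\eta. \tag{11}
$$

*Step 4: counting measurements.* Multiply (11) by $\rho_x$, sum over $x\in\mathcal X'$, and average over $j\le k$. Lemma 9 applies to each realization of the measurement counts, so

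$$
\Big(\frac23-5\eta\Big)\rho(\mathcal X')\le N+\frac{4|\rho|}{\sqrt k}\le N+4\eta|\rho|.
$$

Together with (10) and $|\rho|\ge\Gamma$, this proves the claim with $c(\eta,\kappa)=2c_0$. ∎

**Theorem 2** *Assume (4) and (5). For every $\eta>0$ there is a constant $c(\eta,\kappa)$ such that some policy achieves (1) with budget at most*

$$
\Big(\frac23+\eta\Big)\Gamma+c(\eta,\kappa)A.
$$

**Proof** We analyze the policy of Section 4 and then rescale its tolerances.

*Step 1: the budget.* Since $\sum_{i\le m}i^2\le(m+1)^3/3$, screening takes at most $|\nu|(m+1)^4/(3m^2)$ measurements. Level $g$ has at most $3b_g+m^2+1$ candidates, so by Lemma 10 its selection step takes at most $4m^2w_g(3b_g+m^2+1)$ measurements. By (6), (7) and (8), the total on every sample path is at most

$$
\frac23\Big(1+\frac1m\Big)^4\Gamma+c(m,\kappa)A. \tag{12}
$$

*Step 2: the shortlist.* Fix a level $g$, and write $\epsilon=\epsilon_g$ and $b=b_g$. For $C\in\mathcal P^g$ define the nonrandom value

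$$
\bar\theta_C=\frac{1}{\nu(C)}\sum_{x\in C}\nu_x\theta_x.
$$

Let $C^*$ maximize it. By (3), $\bar\theta_{C^*}\ge\max_x\theta_x-B_g(\theta)$. Let $\Lambda$ be the difference between $\bar\theta_{C^*}$ and the largest value on the shortlist. We claim that

$$
\mathbb E[\Lambda]\le(1+6m^{-1/2})\epsilon. \tag{13}
$$

If $C^*$ is heavy or $K_g\le2b$, then $\Lambda=0$. Assume neither holds.

Given the labels, a light cell with label $i$ has $\bar y_C\sim\mathcal N(\bar\theta_C,1/(i^2\nu(C)))$. For $v\ge0$, the normal tail bound and (8) give

$$
\mathbb P(S_C-\bar\theta_C>v\mid\text{labels})\le\exp\Big(-\frac{\nu(C)}2(m\epsilon+iv)^2\Big)\le\exp\Big(-t_C-\frac{m^2v^2}{2\epsilon^2}\Big).
$$

Let $V$ be the smallest $v\ge0$ for which at most $b$ light cells of this level have $S_C-\bar\theta_C>v$. Since $b\ge\sum_{C\in\mathcal P^g}e^{-t_C}$, Markov's inequality gives $\mathbb P(V>v)\le\exp(-m^2v^2/(2\epsilon^2))$. Hence $\mathbb E[V]\le2\epsilon/m$.

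Let $i^*$ be the label of the bin containing $C^*$, and put

$$
r=m\epsilon/i^*,\qquad U=V+|\bar y_{C^*}-\bar\theta_{C^*}|.
$$

The conditional variance of $\bar y_{C^*}$ is at most $\epsilon^2/m^2$, and $i^*$ is uniform on $\{1,\dots,m\}$. Therefore

$$
\mathbb E[U]\le3\epsilon/m,\qquad r\le m\epsilon,\qquad\mathbb P(r\ge y)\le\epsilon/y\quad(y>0). \tag{14}
$$

Let $D$ be the difference between $\bar\theta_{C^*}$ and the $b$-th largest value at this level. This number is not random.

Suppose $C^*$ is not shortlisted. Then $2b$ shortlisted light cells have scores at least $S_{C^*}$, and at least $b$ of them satisfy

$$
\bar\theta_C\ge S_C-V\ge\bar\theta_{C^*}-r-U.
$$

It follows that both $\Lambda\le r+U$ and $D\le r+U$.

Let $\mathcal M$ be the event that none of the $b$ uniform draws has value at least $\bar\theta_{C^*}-D$. It is independent of $(r,U)$, and its probability is at most $e^{-b^2/K_g}\le e^{-m^2}$. Outside $\mathcal M$ we have $\Lambda\le D$. In all cases, then,

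$$
\Lambda\le D\,\mathbf 1\{D\le r+U\}+(r+U)\mathbf 1_{\mathcal M}.
$$

Put $s=m^{-1/2}\le1/2$. The first term vanishes if $D=0$. Otherwise, (14) bounds its expectation by

$$
D\,\mathbb P(r\ge(1-s)D)+D\,\mathbb P(U\ge sD)\le\frac{\epsilon}{1-s}+\frac{3\epsilon}{ms}\le(1+5s)\epsilon.
$$

The second term has expectation at most $e^{-m^2}(m+1)\epsilon\le s\epsilon$. This proves (13).

*Step 3: the implementation decision.* Given the shortlist, the candidate drawn from its best cell $C$ has expected mean $\bar\theta_C$. Lemma 10 therefore gives

$$
\mathbb E[\theta_{z_g}]\ge\bar\theta_{C^*}-\mathbb E[\Lambda]-5\epsilon_g/m.
$$

For $h>g$, the same lemma gives $\mathbb E[\theta_{z_h}]\ge\mathbb E[\theta_{z_{h-1}}]-5\epsilon_h/m$. Summing with (4), we find for every $g$ that

$$
\mathbb E_\theta[OC]\le B_g(\theta)+\phi_m\epsilon_g,\qquad\phi_m=1+\frac6{\sqrt m}+\frac5{m(1-\kappa)}.
$$

Now run the policy with tolerances $\epsilon_g/\phi_m$. It achieves (1), while $\Gamma$ and $A$ in (12) are multiplied by $\phi_m^2$. Since $\phi_m\to1$, a sufficiently large $m=m(\eta,\kappa)$ proves the theorem. ∎

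**Corollary 3** *Assume (4) and (5). For every hierarchy and every $\eta>0$,*

$$
\Big|N^*-\frac23\Gamma\Big|\le\eta\Gamma+c(\eta,\kappa)A.
$$

*In particular, for fixed $\kappa$, $N^*/\Gamma\to2/3$ whenever $\Gamma/A\to\infty$. With no condition on $\Gamma/A$, there are positive constants depending only on $\kappa$ such that*

$$
c_1(\kappa)\,\Gamma\le N^*\le c_2(\kappa)\,\Gamma.
$$

**Proof** The first statement combines Theorems 1 and 2. The upper bound in the last statement follows from $A\le\Gamma$. For the lower bound, take $\eta=1/3$ and use $A\le128N^*$ to get $\Gamma/3\le(1+128\,c(1/3,\kappa))N^*$. ∎

**Corollary 4** *Let the tolerances be arbitrary numbers in $(0,\sqrt\lambda]$. Keep level 0 and, moving upward, keep each level whose tolerance is at most half that of the last level kept. Let $\Gamma'$ be the value of (2) for the kept levels. Then $N^*/\Gamma'$ lies between two positive universal constants.*

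**Proof** The kept levels satisfy (4) with $\kappa=1/2$, and removing levels only weakens (1). Hence $N^*\ge c_1(1/2)\Gamma'$.

Each removed level $h$ has a kept level $g<h$ with $\epsilon_g/2<\epsilon_h$, and nesting gives $B_g\le B_h$. So the guarantee for the kept levels with halved tolerances implies (1). Thus $N^*\le4c_2(1/2)\Gamma'$. ∎

## 6. Examples

Call a hierarchy *balanced* if, within each level, all cells have the same number of alternatives. The default binary tree of Mes et al. (2011), with its root omitted, is an example. For a balanced hierarchy,

$$
A=\max_gK_gw_g,\qquad\sum_{g=0}^G\exp\Big(1-\frac{\Gamma}{K_gw_g}\Big)=1. \tag{15}
$$

For the first identity, note that the uniform design of mass $\max_gK_gw_g$ gives each cell at least its weight. For the second, average the constraints in (2) over $x$ and apply Jensen's inequality at each level. This shows that the uniform design is optimal.

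We now compare with a decision maker who is told which level to use. With a budget of order $W$, that person can achieve tolerance $\sqrt{\lambda K_g/W}$ at the chosen level, by Corollary 3 for a single level. The next result gives the budget for achieving all these tolerances together.

**Corollary 5** *Suppose $K_g\ge2K_{g+1}$ for all $g<G$. Let $W\ge K_0$ and $\epsilon_g=\sqrt{\lambda K_g/W}$.*

*(a) For positive universal constants $c_3$ and $c_4$,*

$$
c_3W(1+\log(G+1))\le N^*\le c_4W(G+1).
$$

*(b) For balanced hierarchies, $N^*=(2/3+o(1))\,W\log G$ as $G\to\infty$, uniformly in $W$ and the hierarchy.*

*(c) For every $G$ there is a hierarchy with $K_g=2^{G+1-g}$, as in the binary tree, for which $N^*\ge W(G+1)/256$.*

**Proof** Conditions (4) and (5) hold with $\kappa=2^{-1/2}$, and $K_gw_g=W$ at every level.

(a) Lemma 7 gives $\Gamma\le W(G+1)$. Put $y=\Gamma/W$. Applying Jensen's inequality at each level in (6), for an optimal design, gives

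$$
(G+1)e^{1-y}\le A/W\le y\le e^{y-1}.
$$

Hence $y\ge1+\frac12\log(G+1)$, and Corollary 3 applies.

(b) By (15), $A=W$ and $\Gamma=W(1+\log(G+1))$. Apply Corollary 3.

(c) Start with two cells at level $G$. To form level $g$, split one of the cells created at level $g+1$ into $K_{g+1}+1$ pieces, and leave all other cells unchanged. Every level $g$ then creates at least $K_g/2$ cells that are never split. These cells are pairwise disjoint across all levels, so $A\ge W(G+1)/2$. Theorem 1 completes the proof. ∎

Theorem 1 does not use (5), so on the binary tree it has the following consequence for every budget $N\ge1$. For any policy, including HKG with any setting of its parameters, there are a level $g$ and a truth that is exactly constant on the cells of that level for which

$$
\mathbb E_\theta[OC]\ge\sqrt{\Big(\frac23-o(1)\Big)\frac{\lambda K_g\log G}{N}}.
$$

Here $o(1)$ tends to zero as $G\to\infty$, uniformly in $N$ and the policy. On the hierarchy in part (c), sharing measurements between levels saves at most a constant factor over treating each level separately.

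## 7. Conclusions

For nested aggregation with common normal noise, and tolerances satisfying (4) and (5), the convex program (2) gives the budget needed to compete with every level at once. It is correct up to constant factors for every hierarchy, and the constant is $2/3$ when $\Gamma/A$ is large. The benefit of informing many levels with one measurement depends on the shape of the hierarchy, and cannot be read from the numbers of groups.

Three limitations remain. First, $\Gamma/A$ grows only logarithmically with the depth of a balanced tree, and our remainder constants are large. The value $2/3$ is therefore an asymptotic limit, and we do not determine the constant when $\Gamma/A$ stays bounded. Second, the upper bound is proved for the policy of Section 4, which takes the tolerances as input. We prove no upper bound for HKG itself. Third, both bounds use nesting and a common variance. The framework of Mes et al. (2011) also allows overlapping aggregation functions and unequal variances, and finding the budget in those settings is a natural next problem.

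## Appendix A.

This appendix constructs the two designs used in the text.

**Lemma 6** *There is a design $\alpha$ with $|\alpha|=A$ and $\alpha(C)\ge w_C$ for every cell $C$.*

**Proof** Start from zero and process the levels from 0 to $G$. Whenever a cell has mass below its weight, add the deficit at one of its alternatives. After its level is processed, the mass of $C$ is the larger of $w_C$ and the previous total mass of its subcells one level below. The largest weight of a disjoint family among $C$ and the cells beneath it satisfies the same recursion. Summing over the top level gives $|\alpha|=A$. ∎

**Lemma 7** *There is a feasible design $\rho$ such that $\sum_{C\ni x}e^{1-t_C}=1$ whenever $\rho_x>0$. Moreover, $\Gamma\le\sum_gK_gw_g$.*

**Proof** The function

$$
\rho\mapsto|\rho|+\sum_Cw_C\exp(1-\rho(C)/w_C)
$$

is smooth and tends to infinity with $|\rho|$ on the nonnegative orthant, so it has a minimizer there. Its derivative in coordinate $x$ is $1-\sum_{C\ni x}e^{1-t_C}$. At the minimizer, this derivative is nonnegative, and it is zero when $\rho_x>0$. This proves the first claim. For this design,

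$$
\Gamma\le|\rho|=\sum_x\rho_x\sum_{C\ni x}e^{1-t_C}=\sum_Cw_Ct_Ce^{1-t_C}\le\sum_Cw_C. \qquad ∎
$$

## Appendix B.

This appendix contains the two lemmas used in the lower bound.

**Lemma 8** *Fix $\kappa,\eta\in(0,1)$ and $H\ge1$. The following holds for all $T$ above a threshold depending only on these three numbers.*

*Assume (4). Let $x\in\mathcal X$, let $a>0$, and let $I$ be a set of levels. For $g\in I$, put $C_g=\mathcal X^g(x)$ and let $t_g\ge T$. Let $(p_g)_{g\in I}$ be a probability vector with $p_g\le He^{-t_g}$. Consider a policy with a finite budget that always satisfies*

$$
a^2n(C_g)\le2(1-\eta)t_gw_g\qquad(g\in I).
$$

*Let $\mathbb Q_g$ be the law of its history and randomization under $\theta^{(g)}=a\epsilon_g\mathbf 1_{C_g}$. Then every event $\mathcal E$ determined by these satisfies*

$$
\sum_{g\in I}p_g\mathbb Q_g(\mathcal E)\le\mathbb P_0(\mathcal E)+\eta.
$$

**Proof** The likelihood ratio of a mean vector $\theta$ against zero is

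$$
L(\theta)=\exp\sum_{(x',y)}\big(\theta_{x'}y-\theta_{x'}^2/2\big),
$$

where the sum runs over the measurements taken and their outcomes. It satisfies $\mathbb E_0[L(\theta)]=1$. Write $L_g=L(\theta^{(g)})$. For $g\le h$ we have $C_g\subseteq C_h$, so

$$
L_g^{1+\eta}=L\big((1+\eta)\theta^{(g)}\big)\,e^{\eta(1+\eta)a^2\epsilon_g^2n(C_g)/2},\qquad
L_gL_h=L\big(\theta^{(g)}+\theta^{(h)}\big)\,e^{a^2\epsilon_g\epsilon_hn(C_g)}.
$$

The bound on $n(C_g)$ and condition (4) give

$$
\mathbb E_0[L_g^{1+\eta}]\le e^{\eta(1-\eta^2)t_g},\qquad\mathbb E_0[L_gL_h]\le\exp(2t_g\kappa^{h-g}). \tag{16}
$$

Put $\beta=\eta^2/2$, $L_g'=L_g\mathbf 1\{p_gL_g\le e^{-\beta t_g}\}$ and $Y=\sum_gp_gL_g'$. The first inequality in (16) gives

$$
\mathbb E_0[L_g-L_g']\le(p_ge^{\beta t_g})^\eta\,\mathbb E_0[L_g^{1+\eta}]\le He^{-\eta^3T/2}=:\xi_1.
$$

Thus $\mathbb E_0[Y]\ge1-\xi_1$.

For the second moment, consider $g\le h$. If $h-g>t_g$, then (16) gives $\mathbb E_0[L_g'L_h']\le\exp(2t_g\kappa^{t_g})$. Otherwise $t_g\ge\max(h-g,T)$, and truncation gives

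$$
p_gp_h\mathbb E_0[L_g'L_h']\le p_he^{-\beta\max(h-g,T)}.
$$

Summing over all pairs,

$$
\mathbb E_0[Y^2]\le\sup_{t\ge T}\exp(2t\kappa^t)+2\sum_{i\ge0}e^{-\beta\max(i,T)}=:1+\xi_2.
$$

Hence $\mathbb E_0[(Y-1)^2]\le2\xi_1+\xi_2$, and

$$
\sum_gp_g\mathbb Q_g(\mathcal E)\le\mathbb E_0[Y\mathbf 1_{\mathcal E}]+\xi_1\le\mathbb P_0(\mathcal E)+\sqrt{2\xi_1+\xi_2}+\xi_1.
$$

Both $\xi_1$ and $\xi_2$ depend only on $\kappa,\eta,H,T$, and they tend to zero as $T\to\infty$. ∎

**Lemma 9** *Let $\rho$ be a design that gives every cell positive mass, and let $n$ be a design with $|n|\le N$. Give each cell a positive integer $j(C)$ such that $j(\mathcal X^{g}(x))\ge j(\mathcal X^{g+1}(x))$ for all $x$ and $g<G$. Define $F_j(x)$ as in Theorem 1, with an empty maximum equal to zero. Then, for every integer $k\ge1$,*

$$
\frac1k\sum_{j=1}^k\sum_x\rho_x\min(F_j(x),2)\le N+\frac{4|\rho|}{\sqrt k}.
$$

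**Proof** Draw $X$ from $\rho/|\rho|$ and reveal the cells $C_s=\mathcal X^{G-s}(X)$ for $s=0,\dots,G$. By nesting, $n(C_s)/\rho(C_s)$ is a martingale with mean $|n|/|\rho|$. So $Y_s=\min(n(C_s)/\rho(C_s),2)$ is a supermartingale with values in $[0,2]$.

Define the martingale

$$
Z_s=\sum_{i=1}^s\big(Y_i-\mathbb E[Y_i\mid C_{i-1}]\big).
$$

The process $Y_s-Z_s$ is nonincreasing. Also,

$$
\mathbb E[(2-Y_i)^2\mid C_{i-1}]\ge(2-Y_{i-1})^2+\mathbb E[(Z_i-Z_{i-1})^2\mid C_{i-1}],
$$

and summing over $i$ gives $\mathbb E[Z_G^2]\le4$.

Let $\sigma_j$ be the first $s$ with $j(C_s)\ge j$, or $G$ if there is none. These are nondecreasing stopping times, and every $s$ with $j(C_s)=j$ lies in $[\sigma_j,\sigma_{j+1}]$. Therefore

$$
\min(F_j(X),2)\le Y_{\sigma_j}+\max_{\sigma_j\le s\le\sigma_{j+1}}(Z_s-Z_{\sigma_j}).
$$

Put $d_j^2=\mathbb E[(Z_{\sigma_{j+1}}-Z_{\sigma_j})^2]$. By optional stopping and Doob's $L^2$ inequality, the right side has expectation at most $N/|\rho|+2d_j$. Orthogonality of martingale increments gives $\sum_jd_j^2\le4$, so $k^{-1}\sum_{j\le k}d_j\le2/\sqrt k$. Averaging over $j$ and multiplying by $|\rho|$ completes the proof. ∎

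## Appendix C.

The last lemma states the known minimax order for unrelated alternatives. We include a proof because we need it with no bound on the means.

**Lemma 10** *Let $\delta>0$. Given a list of $k$ alternatives, there is a procedure that takes $2k\lceil\lambda/\delta^2\rceil$ measurements and returns an entry whose expected mean is within $5\delta$ of the largest mean on the list.*

**Proof** Measure in batches of size $\lceil\lambda/\delta^2\rceil$, so that a batch average has standard deviation $\sigma\le\delta$. Give each entry one batch. Then, for $k$ rounds, give a batch to an entry with the largest running average. Return the entry $z$ chosen in a uniformly random one of these rounds.

Draw an independent infinite sequence of batches for each entry in advance. Let entry 1 have the largest mean, and let $\gamma$ be the infimum of its running averages. By the law of large numbers, $\gamma\le\theta_1$ almost surely. Running averages form a reverse martingale, so Doob's inequality gives $\mathbb E[\theta_1-\gamma]\le2\sigma$.

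Condition on $\gamma$, and consider an entry $i$ with $d=\gamma-\theta_i>2\sigma$. Then $i\ne1$, so its batches are independent of $\gamma$. It can be chosen only when its running average is at least $\gamma$. The expected number of rounds in which it is chosen is therefore at most

$$
\sum_{j\ge1}e^{-jd^2/(2\sigma^2)}\le2\sigma^2/d^2.
$$

Its contribution to $\mathbb E[\gamma-\theta_z\mid\gamma]$ is at most $2\sigma^2/(dk)\le\sigma/k$. The entries with $\gamma-\theta_i\le2\sigma$ together contribute at most $2\sigma$. Hence $\mathbb E[\theta_1-\theta_z]\le5\sigma$. ∎
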